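\documentclass[a4paper]{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{On the existence of time-consistent personal equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor compares her final wealth with an independent copy of it, and revises this reference at every trading date. Her utility is continuous, nondecreasing, bounded above and unbounded below. For a two-part linear, loss-averse gain-loss function, we prove that a time-consistent personal equilibrium exists, without randomization, in every arbitrage-free market with finitely many dates that satisfies an integrability condition. For every other nondecreasing concave gain-loss function that is linear on losses, existence fails for some two-step market and some smooth concave utility. If the investor may randomize, subgame-perfect equilibria also exist for the news utility of K\H{o}szegi and Rabin, with S-shaped gain-loss functions allowed.
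\end{abstract}

\section{Introduction}

The idea that people judge wealth against a benchmark goes back to \cite{markowitz} and is central to prospect theory \cite{kt}. K\H{o}szegi and Rabin \cite{kr2006,kr2007} took the benchmark to be what the agent rationally expects. A plan is then a \emph{personal equilibrium} if it is optimal for an agent who expects to follow it.

For two-part linear gain-loss functions, equilibrium portfolios were described in \cite{gm1} for one-step markets and in \cite{gm2} for complete ones. Carassus and R\'asonyi \cite{cr} proved existence in multistep incomplete markets. Their gain-loss functions are smooth, concave, bounded above and linear on losses, which excludes the two-part linear case.

In these works the reference is fixed at date $0$. An investor who has lost half of her wealth still measures herself against what she expected at the start. If her expectations follow the market instead, her preferences change from date to date. The equilibrium condition must then hold at all dates, with each self foreseeing the later ones, as in \cite{strotz}. Is this possible? Updated references have been studied in particular investment models \cite{pagel,strub}, and there are abstract existence results for belief-dependent preferences \cite{bd,koszegi}. We know of none that covers general multistep markets.

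Among nondecreasing concave gain-loss functions that are linear on losses, we determine exactly which ones guarantee existence: they are the two-part linear ones. For these, Theorem \ref{main} gives an equilibrium without randomization in any arbitrage-free discrete-time market with finite horizon. The utility is continuous, nondecreasing, bounded above and unbounded below, and meets an integrability condition. It need not be concave, and prices need only be measurable functions of the noise. For each of the remaining gain-loss functions, Theorem \ref{counter} gives a two-step market and a concave utility with no equilibrium. In particular, the existence theorem of \cite{cr} fails under updating for every gain-loss function it admits.

Theorem \ref{news} treats the dynamic model of \cite{kr2009}, where gains and losses are felt when beliefs change. Under the same hypotheses on market and utility, an investor who may randomize has subgame-perfect equilibria, including an ex ante best one. Here the gain-loss function may have both a kink and diminishing sensitivity.

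We use backward induction on sets of continuations, deterring deviations by the worst continuation. This scheme comes from \cite{goldman,harris}. It was combined with public randomization in \cite{hrr} and with Lyapunov's theorem in \cite{hesun}. The players there maximize expected utility, so a continuation is summarized by finitely many numbers. Here the whole law of final wealth matters, and Lyapunov's theorem fails in infinite dimensions. We get around this by replacing the equilibrium condition with a single stronger inequality, which survives purification if one more integral is preserved at each date. The inequality involves a mean--Gini functional, of the kind linked to linear loss aversion in \cite{mr}. For the role of cycles in a single choice, see \cite{freeman}.

The model and the theorems are stated in Section \ref{sec2} and proved in Section \ref{sec3}. Section \ref{sec4} holds two elementary lemmas and the classical results that we quote.

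\section{Model assumptions and results}\label{sec2}

Let $\cP$ be the Polish space of laws on $\R$ with finite mean, under the $1$-Wasserstein distance $\mathcal W$. We write $\|F\|:=\int|u|\,F(du)$ and $\langle\varphi,F\rangle:=\int\varphi\,dF$. A hat marks an independent copy of a random variable. The constant $C$ may change from line to line.

\subsection{Hypotheses on the market}

Information is generated by random variables $\varepsilon_1,\dots,\varepsilon_T$ with values in a Polish space $Y$. They need not be independent. For $e\in Y^{t-1}$, let $\lambda_t(e)=\lambda_t(e,\cdot)$ be a Borel version of the law of $\varepsilon_t$ given $(\varepsilon_1,\dots,\varepsilon_{t-1})=e$. The interest rate is zero and there are $d$ risky assets.

\begin{assumption}\label{market}
The price increments are $\Delta S_t=f_t(\varepsilon_1,\dots,\varepsilon_t)$, with $f_t:Y^t\to\R^d$ Borel. For all $t$, $e\in Y^{t-1}$ and $h\in\R^d$, if $h\cdot f_t(e,\cdot)\ge0$ holds $\lambda_t(e)$-a.s., then $h\cdot f_t(e,\cdot)=0$ holds $\lambda_t(e)$-a.s.
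\end{assumption}

This is the usual absence of arbitrage, once $f_t(e,\cdot)$ is set to $0$ for a null set of $e$; see \cite{js}.

Fix an initial capital $x_0$. A \emph{history} at date $t$ is a list $\eta=(h_1,e_1,\dots,h_t,e_t)$ of positions and noise values. Its noise part is always denoted by $e$, and its wealth is
$$
W(\eta):=x_0+\sum_{j=1}^t h_j\cdot f_j(e_1,\dots,e_j).
$$
A \emph{policy} $\sigma$ consists of universally measurable maps $\sigma_0,\dots,\sigma_{T-1}$, where $\sigma_t(\eta)\in\R^d$ is the position taken after $\eta$.

\subsection{Hypotheses on preferences}

\begin{assumption}\label{utility}
$U:\R\to\R$ is continuous, nondecreasing and bounded above, with $U(-\infty)=-\infty$. For all $t$, $e\in Y^{t-1}$ and $n\ge1$,
\begin{equation}\label{integr}
\int\big|U\big(-n-n|f_t(e,y)|\big)\big|\,\lambda_t(e,dy)<\infty .
\end{equation}
\end{assumption}

Condition \eqref{integr} is automatic for bounded price increments.

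\begin{assumption}\label{gainloss}
$\nu:\R\to\R$ is continuous, nondecreasing, convex on $(-\infty,0]$ and concave on $[0,\infty)$. Moreover, $\nu(0)=0$ and $\nu(x)\le-\nu(-x)$ for $x\ge0$.
\end{assumption}

This covers all functions satisfying the axioms A0--A4 of \cite{kr2006}, as well as those of \cite{cr,gm1,gm2}. If final utility has law $F\in\cP$ and the independent reference utility has law $G\in\cP$, the investor's satisfaction is
$$
J(F,G):=\iint\big[u+\nu(u-u')\big]\,F(du)\,G(du').
$$

\subsection{Time-consistent personal equilibrium}

Given a policy, set $F_T(\eta):=\delta_{U(W(\eta))}$ and, for $t<T$,
\begin{equation}\label{laws}
F_t(\eta,h):=\int F_{t+1}(\eta,h,y)\,\lambda_{t+1}(e,dy),\qquad F_t(\eta):=F_t(\eta,\sigma_t(\eta)).
\end{equation}
Thus $F_t(\eta,h)$ is the law of final utility if $h$ is chosen now and $\sigma$ is followed afterwards. The policy is \emph{integrable} if all these laws lie in $\cP$.

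\begin{definition}\label{tcpe}
An integrable policy is a \emph{time-consistent personal equilibrium} if, for all $t<T$, all histories $\eta$ at date $t$ and all $h\in\R^d$,
$$
J\big(F_t(\eta,h),F_t(\eta)\big)\le J\big(F_t(\eta),F_t(\eta)\big).
$$
\end{definition}

At each date, the reference is a conditionally independent copy of final wealth. For $T=1$ this is the personal equilibrium of \cite{kr2006,cr}.

\begin{theorem}\label{main}
Let Assumptions \ref{market} and \ref{utility} hold, and let $\nu(x)=k_+x^+-k_-x^-$ with $0\le k_+\le k_-$. Then a time-consistent personal equilibrium exists for every $x_0$.
\end{theorem}

\begin{theorem}\label{counter}
Let $\nu$ be concave and nondecreasing, with $\nu(x)=k_-x$ for $x\le0$. Suppose that $\nu$ is not linear on $[0,\infty)$. Then there are a two-step market with bounded prices and a smooth $U$ with $U''<0$, satisfying Assumptions \ref{market} and \ref{utility}, for which no time-consistent personal equilibrium exists when $x_0=0$.

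If $\nu$ is twice continuously differentiable, one risky asset suffices, and the market and $U$ can be chosen to satisfy Assumptions 2.1, 2.2, 2.4 and 2.8 of \cite{cr}.
\end{theorem}

\subsection{News utility}

In \cite{kr2009}, a new belief $F$ is compared with the previous belief $G$ quantile by quantile:
$$
N(F,G):=\int_0^1\nu\big(F^{-1}(p)-G^{-1}(p)\big)\,dp .
$$
Fix weights $\gamma_1,\dots,\gamma_T\ge0$. For an integrable policy, put $v_T(\eta):=U(W(\eta))$ and
$$
v_t(\eta,h):=\int\Big[v_{t+1}(\eta,h,y)+\gamma_{t+1}N\big(F_{t+1}(\eta,h,y),F_t(\eta,h)\big)\Big]\lambda_{t+1}(e,dy),
$$
with $v_t(\eta):=v_t(\eta,\sigma_t(\eta))$. These quantities are finite by Lemma \ref{Nbounds}.

\begin{definition}
An integrable policy is a \emph{news-utility equilibrium} if $\sigma_0$ maximizes $h\mapsto v_0(\emptyset,h)$ and, at every history $\eta'=(\eta,h,y)$ of date $1\le t<T$, the position $\sigma_t(\eta')$ maximizes
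$$
h'\mapsto v_t(\eta',h')+\gamma_tN\big(F_t(\eta',h'),F_{t-1}(\eta,h)\big).
$$
It is \emph{preferred} if no news-utility equilibrium has a larger $v_0(\emptyset)$.
\end{definition}

We say that the investor \emph{may randomize} if each $\varepsilon_t$ is replaced by $(\varepsilon_t,\zeta_t)$. The $\zeta_t$ are uniform on $[0,1]$, are independent of each other and of the noise, and do not affect prices.

\begin{theorem}\label{news}
Let Assumptions \ref{market}, \ref{utility} and \ref{gainloss} hold, and suppose that the investor may randomize. Then a preferred news-utility equilibrium exists for every $x_0$.
\end{theorem}

\begin{remark}
Our policies may depend on past positions, and not only on noise and current wealth. Theorem \ref{main} does not assert that a best equilibrium exists. In \cite{kr2009}, every self also selects her favourite credible continuation plan. Theorem \ref{news} makes this selection at date $0$ only.
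\end{remark}

\section{Proofs}\label{sec3}

In Subsections \ref{s31}--\ref{s33} we subtract a constant so that $U\le0$, and restrict $\cP$ to laws on $(-\infty,0]$. Facts (F1)--(F3) are listed in Section \ref{sec4}.

\subsection{One-step results}\label{s31}

The space $O$ of \emph{outcomes} is $\cP$ in Subsection \ref{s32} and $\cP\times\R$ in Subsection \ref{s33}. If the law component of $o$ is $F$, we put $\|o\|:=\|F\|$. For a probability $\rho$ on $Y\times O$, let $\rho_y$ be the conditional law of $o$ given $y$. Let $\bar\rho$ be the $\rho$-average of the law components, so that $\|\bar\rho\|=\int\|o\|\,d\rho$. The measures $\rho$ carry the weak topology, and $Z$ denotes a Polish space of parameters.

\begin{definition}
A correspondence $\Gamma$ from $Y^t\times Z$ to a Polish space is \emph{regular} if it has a Borel graph, nonempty values and the following \emph{subsequence property}: whenever $z_n\to z$ and $o_n\in\Gamma(e,z_n)$, a subsequence of $(o_n)$ converges to a point of $\Gamma(e,z)$.

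A \emph{menu} at date $t$ is a regular correspondence $A$ from $Y^t\times\R$ to $O$ such that:
\begin{enumerate}
\item for some $C$, we have $\|o\|\le C(1+|U(x)|)$ whenever $o\in A(e,x)$;
\item if $x_n\to-\infty$ and $o_n\in A(e,x_n)$, then $\|o_n\|\to\infty$.
\end{enumerate}
\end{definition}

Fix $t<T$ and write $\lambda=\lambda_{t+1}$, $f=f_{t+1}$. Let $\Gamma$ be a correspondence from $Y^{t+1}\times(\R\times Z)$ to $O$. We denote by $\cR\Gamma(e,x,h,z)$ the set of $\rho$ with first marginal $\lambda(e)$ such that
$$
o\in\Gamma\big(e,y,x+h\cdot f(e,y),z\big)\quad\text{for $\rho$-almost all }(y,o).
$$
Let $\cR_0\Gamma$ consist of those $\rho\in\cR\Gamma$ for which $\rho_y$ is a Dirac mass at every atom $y$ of $\lambda(e)$. We omit $z$ when nothing depends on it.

\begin{lemma}\label{lift}
Let $\Gamma$ be regular, with $\Gamma(\cdot,\cdot,z)$ contained in a fixed menu for all $z$. Then $\cR\Gamma$ and $\cR_0\Gamma$ are regular.

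Suppose also that $(x_n,h_n,z_n)\to(x,h,z)$, $\rho_n\in\cR\Gamma(e,x_n,h_n,z_n)$ and $\rho_n\to\rho$. Then $\bar\rho_n\to\bar\rho$ in $\cP$. Moreover, $\int\psi(o,z_n)\,d\rho_n\to\int\psi(o,z)\,d\rho$ for each continuous $\psi$ with $\sup_n|\psi(o,z_n)|\le C(1+\|o\|)$ on the values of $\Gamma$.
\end{lemma}

\begin{proof}
Both graphs are described by the marginal condition and by integrals of Borel functions, using (F3) for $\cR_0\Gamma$. Hence they are Borel. A Borel selection of $\Gamma$, given by (F1), shows that the values are nonempty.

Fix $e$. Let $p_n=(x_n,h_n,z_n)\to p$ and $\rho_n\in\cR\Gamma(e,p_n)$. Let $K(y)$ be the set of pairs $(o,p')$ with $p'=(x',h',z')\in\{p,p_1,p_2,\dots\}$ and $o\in\Gamma(e,y,x'+h'\cdot f(e,y),z')$. It is compact, and it is a Borel function of $y$ by (F1).

Given $\delta>0$, Lusin's theorem provides a compact set of $\lambda(e)$-measure at least $1-\delta$ on which $K$ is continuous. The graph of $K$ over this set is compact, and each $\rho_n\otimes\delta_{p_n}$ gives it mass at least $1-\delta$. So $(\rho_n)$ is tight. If $\rho$ is a cluster point, $\rho\otimes\delta_p$ obeys the same bound by the portmanteau theorem. As $\delta$ is arbitrary, $\rho\in\cR\Gamma(e,p)$.

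Let $y$ be an atom. Approximating $1_{\{y\}}$ in $L^1(\lambda(e))$ by bounded continuous functions shows that $\rho_n\to\rho$ implies $(\rho_n)_y\to\rho_y$. Dirac masses form a closed set, so $\cR_0\Gamma$ is regular too.

Under $\rho_n$, both $\|o\|$ and $|\psi(o,z_n)|$ are at most $C(1+|U(-n_0-n_0|f(e,y)|)|)$ for a fixed $n_0$. By \eqref{integr} they are uniformly integrable, which proves the claim about $\psi$. Taking $\psi=\|o\|$, and $\psi=\langle\varphi,F\rangle$ with $\varphi$ bounded and continuous, gives $\bar\rho_n\to\bar\rho$.
\end{proof}

In the next result, $M(e,x,h)$ is the set of outcomes that may follow the position $h$, and $Q$ ranks them.

\begin{proposition}\label{step}
Let $A'$ be a menu at date $t+1$. Let $M$ be a regular correspondence from $Y^t\times(\R\times\R^d)$ to $O$, and let $Q:O\times Z\to\R$ be continuous. Assume that:
\begin{enumerate}
\item[(i)] $M(e,x,h)$ depends on $h$ only through the $\lambda(e)$-a.s.\ class of $h\cdot f(e,\cdot)$;
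\item[(ii)] the law component of each $o\in M(e,x,h)$ is $\bar\rho$ for some $\rho\in\cR A'(e,x,h)$;
\item[(iii)] there is $C$ such that $Q(o,z)\ge Q(o',z)$ implies $\|o\|\le C(1+\|o'\|)$, for all $z$ and all $o,o'$ in the values of $M$.
\end{enumerate}
Define
\begin{align*}
c(e,x,z)&:=\sup_h\ \min_{o\in M(e,x,h)}Q(o,z),\\
B(e,x,z)&:=\Big\{o\in\bigcup_hM(e,x,h):\ Q(o,z)\ge c(e,x,z)\Big\}.
\end{align*}
Then $c$ is Borel, $B$ is regular, and there is a menu $A$ at date $t$ with $B(e,x,z)\subset A(e,x)$ for all $z$.
\end{proposition}

\begin{proof}
\textbf{Coercivity.} Fix $e$, and let $D$ be the orthogonal complement of $\{h:h\cdot f(e,\cdot)=0\text{ a.s.}\}$. By (i), it suffices to use positions in $D$. Let $(x_n)$ be bounded above, $h_n\in D$ and $o_n\in M(e,x_n,h_n)$. We claim that
\begin{equation}\label{coercive}
|x_n|+|h_n|\to\infty\quad\text{implies}\quad\|o_n\|\to\infty.
\end{equation}
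Arguing along subsequences, assume that $(x_n,h_n)/(|x_n|+|h_n|)\to(x,h)\ne0$. Here $x\le0$ and $h\in D$. By Assumption \ref{market}, $x+h\cdot f(e,y)<0$ on a set of positive measure, and there $x_n+h_n\cdot f(e,y)\to-\infty$. By (ii),
$$
\|o_n\|\ge\int\min\big\{\|o\|:o\in A'(e,y,x_n+h_n\cdot f(e,y))\big\}\,\lambda(e,dy).
$$
Fatou's lemma and the second property of menus give \eqref{coercive}.

\smallskip\noindent\textbf{The menu.} By (ii), $\|o'\|\le C(1+|U(x)|)$ on $M(e,x,0)$. By (iii), we can choose $C_1$ so large that
$$
A(e,x):=\Big\{o\in\bigcup_hM(e,x,h):\ \|o\|\le C_1(1+|U(x)|)\Big\}
$$
contains every $o\in\bigcup_hM(e,x,h)$ with $Q(o,z)\ge\min_{M(e,x,0)}Q(\cdot,z)$ for some $z$. In particular it contains $M(e,x,0)$ and $B(e,x,z)$. Its graph is Borel by (F1), since the sets $\{h:o\in M(e,x,h)\}$ are closed. The subsequence property and the second property of menus follow from \eqref{coercive} and the regularity of $M$.

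\smallskip\noindent\textbf{Regularity of $B$.} The minimum in the definition of $c$ is Borel by (F1), and lower semicontinuous in $(x,h,z)$ by the subsequence property. The supremum may therefore be taken over rational $h$. So $c$ is Borel and lower semicontinuous in $(x,z)$, and $B$ inherits from $A$ a Borel graph and the subsequence property. Finally, a maximizer of $Q(\cdot,z)$ on the compact set $A(e,x)$ is a maximizer on $\bigcup_hM(e,x,h)$, so it belongs to $B(e,x,z)$.
\end{proof}

\subsection{Dynamic programming and purification}\label{s32}

Let $\nu$ be as in Theorem \ref{main}, and write $\nu(x)=ax-b|x|$ with $0\le b\le a$. Define
$$
P(F):=(1+a)\int u\,F(du)-\frac b2\iint|u-u'|\,F(du)F(du').
$$
Since $|u-u'|=\int(1_{\{u\le s\}}-1_{\{u'\le s\}})^2ds$, expanding the squares gives
\begin{equation}\label{potential}
P(F)-P(G)-\big[J(F,G)-J(G,G)\big]=b\int\big(F(-\infty,s]-G(-\infty,s]\big)^2ds\ \ge0 .
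\end{equation}
Also $-2(1+a)\|F\|\le P(F)\le-(1+a)\|F\|$, so $Q=P$ satisfies (iii) of Proposition \ref{step}.

Start from the menu $B_T(e,x):=\{\delta_{U(x)}\}$. Given a menu $B_{t+1}$, set
$$
M_t(e,x,h):=\{\bar\rho:\rho\in\cR_0B_{t+1}(e,x,h)\}.
$$
By Lemma \ref{lift}, $M_t$ has nonempty values and the subsequence property. Its graph is Borel by (F1), because the measures $\rho$ producing a given $\bar\rho$ form a compact set. Proposition \ref{step} now yields the function $c_t(e,x)=\sup_h\min_{M_t(e,x,h)}P$ and the menu
$$
B_t(e,x)=\Big\{F\in\bigcup_hM_t(e,x,h):P(F)\ge c_t(e,x)\Big\}.
$$

This construction allows randomization off the atoms of the noise. To remove it, put $\Pi_T:=B_T$. Recursively, let $\cD_t(e,x,h)$ be the set of $\rho\in\cR\Pi_{t+1}(e,x,h)$ for which almost every $\rho_y$ is a Dirac mass, and let
$$
\Pi_t(e,x):=\Big\{\bar\rho:\rho\in\bigcup_h\cD_t(e,x,h),\ P(\bar\rho)\ge c_t(e,x)\Big\}.
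$$
By induction, $\cD_t\subset\cR_0B_{t+1}$ and $\Pi_t\subset B_t$. By (F2) and (F3), the graphs of $\cD_t$ and $\Pi_t$ are analytic. The sets $\Pi_t$ need not be closed, but finitely many integrals cannot distinguish them from $B_t$.

\begin{proposition}\label{purify}
Let $k\ge1$ and let $\varphi:\R\to\R^k$ be Lipschitz.
\begin{enumerate}
\item[(a)] For $F\in B_t(e,x)$, there is $F'\in\Pi_t(e,x)$ with $\langle\varphi,F'\rangle=\langle\varphi,F\rangle$.
\item[(b)] For $t<T$ and $F\in M_t(e,x,h)$, there is $\tau\in\cD_t(e,x,h)$ with $\langle\varphi,\bar\tau\rangle=\langle\varphi,F\rangle$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use backward induction, for all $k$ and $\varphi$ at once. Part (a) is trivial at $T$. Assume it at $t+1$.

For (b), write $F=\bar\rho$ with $\rho\in\cR_0B_{t+1}(e,x,h)$, and put $x_y:=x+h\cdot f_{t+1}(e,y)$. The sets
$$
\Lambda(y):=\{\langle\varphi,G\rangle:G\in B_{t+1}(e,y,x_y)\}\subset\R^k
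$$
are compact and integrably bounded, and their graph is Borel by (F1). The vector $\int\langle\varphi,G\rangle\,\rho_y(dG)$ lies in the convex hull of $\Lambda(y)$ for almost all $y$, and in $\Lambda(y)$ itself when $y$ is an atom.

Apply Theorem \ref{aumann} to the atomless part of $\lambda_{t+1}(e)$. We obtain a Borel selection $l(y)\in\Lambda(y)$ whose $\lambda_{t+1}(e)$-integral is $\langle\varphi,F\rangle$. By the induction hypothesis and (F2), there is a universally measurable choice of $G_y\in\Pi_{t+1}(e,y,x_y)$ with $\langle\varphi,G_y\rangle=l(y)$. Take for $\tau$ the law of $(y,G_y)$.

For (a), let $F\in M_t(e,x,h)$ with $P(F)\ge c_t(e,x)$. Append to $\varphi$ the Lipschitz function $u\mapsto u+\int\nu(u-u')F(du')$ and apply (b). The law $F':=\bar\tau$ then also satisfies $J(F',F)=J(F,F)$. By \eqref{potential}, $P(F')\ge P(F)\ge c_t(e,x)$, so $F'\in\Pi_t(e,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
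By Proposition \ref{purify}(a), each $\Pi_t(e,x)$ is nonempty. Let $t<T$, $F\in\Pi_t(e,x)$ and $h\in\R^d$. Some $G\in M_t(e,x,h)$ has $P(G)\le c_t(e,x)\le P(F)$, and then $J(G,F)\le J(F,F)$ by \eqref{potential}. By Proposition \ref{purify}(b), there is
\begin{equation}\label{deter}
\tau\in\cD_t(e,x,h)\quad\text{with}\quad J(\bar\tau,F)\le J(F,F).
\end{equation}
By (F2), we can make the following choices in a universally measurable way:
\begin{itemize}
\item a default element of each $\Pi_t(e,x)$;
\item for $F\in\Pi_t(e,x)$, a position $H_t(e,x,F)$ and a measure $\rho_t(e,x,F)\in\cD_t(e,x,H_t(e,x,F))$ with average $F$;
\item for $F\in\Pi_t(e,x)$ and $h\in\R^d$, a measure $\tau_t(e,x,F,h)$ satisfying \eqref{deter}.
\end{itemize}

We attach to each history a promised law in $\Pi_t(e,W(\eta))$, beginning with the default at date $0$. Suppose that $F$ is promised at $\eta$, and let $x=W(\eta)$. Set $\sigma_t(\eta):=H_t(e,x,F)$. Let $\rho$ be $\rho_t(e,x,F)$ if $h=\sigma_t(\eta)$, and $\tau_t(e,x,F,h)$ otherwise. At $(\eta,h,y)$, promise $G$ if $\rho_y=\delta_G$ with $G\in\Pi_{t+1}(e,y,W(\eta,h,y))$. On the remaining null set of $y$, promise the default. By (F2) and (F3), $\sigma$ is a policy.

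Backward induction in \eqref{laws} shows that $F_t(\eta,h)=\bar\rho$ and that $F_t(\eta)$ is the promised law. So $\sigma$ is integrable, and \eqref{deter} is the inequality of Definition \ref{tcpe}.
\end{proof}

\subsection{Fixed point argument for news utility}\label{s33}

\begin{proof}[Proof of Theorem \ref{news}]
Outcomes are now pairs $o=(F,v)$, and $Z=\cP$. Put $\gamma_0:=0$ and
$$
Q_t(o,G):=v+\gamma_tN(F,G).
$$
In this proof, $e$ and $y$ refer to the market noise without the $\zeta_t$. Let $\bar\gamma_t:=\sum_{s>t}\gamma_s$, and fix $\delta>0$ with $4\delta\bar\gamma_0\le1$. With the constants of Lemma \ref{Nbounds}, all outcomes constructed at date $t$ will satisfy
\begin{equation}\label{vbound}
-\bar\gamma_tC_N(1+2\|F\|)\le v+\|F\|\le\bar\gamma_t(2\delta\|F\|+C_\delta).
\end{equation}

\smallskip\noindent\textbf{Backward construction.} Let $B_T(e,x,G):=A_T(e,x):=\{(\delta_{U(x)},U(x))\}$. Suppose that $B_{t+1}$ is regular, lies in a menu $A_{t+1}$ and satisfies \eqref{vbound}. Define
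$$
M_t(e,x,h):=\Big\{\Big(G,\int Q_{t+1}(o,G)\,d\rho\Big):\ G\in\cP,\ \rho\in\cR B_{t+1}(e,x,h,G),\ \bar\rho=G\Big\}.
$$
Since $\int\|o\|\,d\rho=\|G\|$, integrating \eqref{N1} and \eqref{N3} gives \eqref{vbound} at date $t$.

By Lemma \ref{lift}, the nonempty convex set $\{\bar\rho:\rho\in\cR A_{t+1}(e,x,h)\}$ is compact. The correspondence $G\mapsto\{\bar\rho:\rho\in\cR B_{t+1}(e,x,h,G)\}$ maps this set into itself, and has nonempty convex values and a closed graph. Distribution functions embed $\cP$ affinely and isometrically in $L^1(-\infty,0)$. Theorem \ref{kakutani} thus gives a fixed point, so $M_t(e,x,h)\neq\emptyset$.

Let $(x_n,h_n)\to(x,h)$, and let $\rho_n$ generate $(G_n,v_n)\in M_t(e,x_n,h_n)$. Lemma \ref{lift}, applied to $A_{t+1}$, gives $\rho_n\to\rho$ and $G_n\to G:=\bar\rho$ along a subsequence. Applied to $B_{t+1}$, it gives $\rho\in\cR B_{t+1}(e,x,h,G)$ and, by \eqref{vbound} and \eqref{N1}, $v_n\to\int Q_{t+1}(o,G)\,d\rho$. So $M_t$ has the subsequence property. The same argument shows that the measures generating a given outcome form a compact set. Hence the graph of $M_t$ is Borel by (F1).

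Conditions (i) and (ii) of Proposition \ref{step} are clear. If $Q_t((F,v),G)\ge Q_t((F',v'),G)$, then \eqref{N2} and \eqref{vbound} give
$$
\bar\gamma_0C_\delta-\tfrac12\|F\|\ge v\ge v'-\gamma_tC_N(1+\|F'\|)\ge-C(1+\|F'\|),
$$
which is (iii). The proposition provides $c_t$, $B_t$ and $A_t$.

\smallskip\noindent\textbf{The policy.} The compact set $B_0(x_0)$ does not depend on $G$. Promise at date $0$ an element $o^*$ of it with the largest $v$, and give $G$ any value.

Suppose that $o\in B_t(e,x,G)$ is promised at $\eta$, where $x=W(\eta)$. Choose $\sigma_t(\eta)$ with $o\in M_t(e,x,\sigma_t(\eta))$. Let $o(h):=o$ for $h=\sigma_t(\eta)$. For other $h$, let $o(h)$ minimize $Q_t(\cdot,G)$ on $M_t(e,x,h)$. Choose $\rho$ generating $o(h)$. After $(y,\zeta_{t+1})$ is observed, replace $G$ by $\bar\rho$ and promise $\Upsilon(\rho_y,\zeta_{t+1})$, with $\Upsilon$ from (F3). On the null set where this falls outside the relevant value of $B_{t+1}$, promise a default element of that value. All choices can be made Borel by (F1).

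Backward induction gives $(F_t(\eta,h),v_t(\eta,h))=o(h)$. For $h\ne\sigma_t(\eta)$,
$$
Q_t(o(h),G)\le c_t(e,x,G)\le Q_t(o,G).
$$
So $\sigma$ is a news-utility equilibrium with outcome $o^*$.

\smallskip\noindent\textbf{It is preferred.} Take any news-utility equilibrium. We show by backward induction that $(F_t(\eta,h),v_t(\eta,h))\in M_t(e,W(\eta),h)$. At each successor $\eta'$ of $(\eta,h)$, the pair $(F_{t+1}(\eta'),v_{t+1}(\eta'))$ lies in $B_{t+1}(e,y,W(\eta'),F_t(\eta,h))$. This is trivial if $t+1=T$, and otherwise follows from the induction hypothesis and the equilibrium condition. The joint law of $y$ and this pair is the required $\rho$. Optimality of $\sigma_0$ now places the initial outcome in $B_0(x_0)$, so its value is at most that of $o^*$.
\end{proof}

\subsection{Markets without equilibrium}

Let $\nu$ be as in Theorem \ref{counter}. We shall use rare states with large stakes. They hardly affect the initial reference, but the decisions taken in them add a nonconcave term to the first self's objective.

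Put $g(x):=x+\nu(x)$. Up to a term depending on $G$ only, $J(F,G)$ equals $\iint g(u-u')F(du)G(du')$. Let $\alpha:=\lim_{x\to\infty}g(x)/x$ and $\beta:=1+k_-$, so that $1\le\alpha<\beta$. As $L\to\infty$,
$$
g_L(x):=g(Lx)/L\ \to\ g_\infty(x):=\alpha x^+-\beta x^-
$$
locally uniformly. All these functions have slopes in $[\alpha,\beta]$. Any $\phi$ with such slopes satisfies
\begin{equation}\label{slopes}
\phi(u)-\phi(u')\le\beta(u-u')^+-\alpha(u-u')^- .
\end{equation}

Let $\varepsilon_2$ be uniform on $[-1,1]$ and $\xi:=\varepsilon_2+m$, where $m\in(0,1)$ is so close to $1$ that $\E g_\infty(\xi)>0$. Set $\kappa:=\PP[\xi<0]\in(0,1/2)$ and
$$
w(s):=\E g_\infty'(s-\xi)=\alpha\PP[\xi<s]+\beta\PP[\xi>s].
$$
As $w(\xi)\xi\ge g_\infty(\xi)$, the number $\theta:=\E[w(\xi)\xi^+]/\E[w(\xi)\xi^-]$ exceeds $1$. For $V_0(x):=x^+-\theta x^-$ we have
\begin{equation}\label{disagree}
\E[w(\xi)V_0(\xi)]=0,\qquad\E V_0(\xi)>0 .
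\end{equation}
The inequality holds because $w(\xi)V_0(\xi)<w(0)V_0(\xi)$ a.s.

Define a continuous $V$ by $V(0)=0$, $V'(x)=\mathrm e^{-x}$ for $x>-1$ and $V'(x)=\theta\mathrm e^{-x}$ for $x<-1$. It is strictly concave, and $V(x)\le\min(x,1)$. The function
$$
\Theta_y(q):=\E[w(\xi)V(y+q\xi)]
$$
is strictly concave in $q$ and tends to $-\infty$ as $q\to\infty$, locally uniformly in $y$. So it has a unique maximizer $q(y)$ on $[0,\infty)$, which is continuous in $y$. Put
$$
\pi_0(y):=g_\infty(V(y)),\qquad\pi_1(y):=\E g_\infty\big(V(y+q(y)\xi)\big).
$$
Both are continuous, and $\pi_0$ is strictly concave and increasing. By \eqref{slopes},
\begin{equation}\label{pibound}
\pi_i(y)\le\beta-\alpha\kappa y^-,\qquad i=0,1.
\end{equation}

\begin{lemma}\label{cusp}
\begin{enumerate}
\item[(a)] If $q$ maximizes $\Psi(q'):=\E g_\infty\big(V(y+q'\xi)-V(y+q\hat\xi)\big)$ over $q'\in\R$, then $q=q(y)$.
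\item[(b)] $(\pi_1(y)-\pi_1(-1))/|y+1|\to+\infty$ as $y\to-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\E\xi>0$, Jensen's inequality gives $\Psi(q')<\Psi(0)$ for $q'<0$. So $q\ge0$. If $q>0$, the kinks are met with probability zero, and
$$
0=\Psi'(q)=\E[g_\infty'(\xi-\hat\xi)V'(y+q\xi)\xi]=\Theta_y'(q).
$$
Hence $q=q(y)$. If $q=0$ and $y\ne-1$, then $\Psi'(0+)=V'(y)\E g_\infty(\xi)>0$, which is impossible. Finally, $q(-1)=0$, because $\Theta_{-1}'(0+)=\mathrm e\,\E[w(\xi)V_0(\xi)]=0$.

(b) Fix $c>0$. As $y\to-1$ from the right or from the left,
$$
\Theta_y'(c|y+1|)\to\mathrm e\,\E[w(\xi)\,\xi V_0'(c\xi\pm1)].
$$
We have $\xi V_0'(c\xi\pm1)\ge V_0(\xi)$. The inequality is strict when $\xi$ and $c\xi\pm1$ have opposite signs, which happens with positive probability. By \eqref{disagree} both limits are positive, so $q(y)>c|y+1|$ for $y\neq-1$ near $-1$. Thus $q(y)/|y+1|\to\infty$, while $q(y)\to0$. Near $-1$ we also have $V(y+q(y)\xi)<0$, so
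$$
\pi_1(y)-\pi_1(-1)=\beta\,\E\big[V(y+q(y)\xi)-V(-1)\big]=\beta\mathrm e\,q(y)\big(\E V_0(\xi)+o(1)\big).
$$
The claim follows from \eqref{disagree}.
\end{proof}

A \emph{bonus} on $\R^d$ is a finite sum
$$
R(h)=\sum_ls_l\,\pi_{i_l}(a_l\cdot h),\qquad s_l>0,\quad i_l\in\{0,1\},\quad a_l\in\R^d .
$$
We associate with it $R_*(h):=\sum_ls_l(a_l\cdot h)^-$.

\begin{proposition}\label{transfer}
Let $X$ be a random vector in $\R^d$ with finitely many values, and put $I_X(h,h'):=\E g(h\cdot X-h'\cdot\hat X)$. Let $R$ be a bonus with
\begin{equation}\label{dominate}
\alpha\kappa R_*(h)>\beta\,\E|h\cdot X|\quad\text{for all }h\ne0 .
\end{equation}
Suppose that no $h'$ maximizes $I_X(\cdot,h')+R$. Then the first assertion of Theorem \ref{counter} holds with $d$ assets. If $d=1$, the market and $U$ can be chosen to satisfy the assumptions of \cite{cr} listed in that theorem.
\end{proposition}

\begin{proof}
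\textbf{The model.} Let $L$ be a large integer. The variable $\varepsilon_1$ takes finitely many real values and is independent of $\varepsilon_2$. For each $l$ there is a \emph{rare} state of probability $s_l/L$, in which $\Delta S_1=La_l$. Conditionally on the remaining, \emph{ordinary} states, $\Delta S_1$ has the law of $X$. In the second step only the first asset moves. Its increment is $\xi$ in the rare states with $i_l=1$, and $\varepsilon_2$ in all other states. There is no arbitrage, since $R_*(h)>0$ for $h\ne0$.

Let $\chi$ be smooth and nonincreasing, equal to $\theta$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
$$
V_L(x):=\int_0^x\mathrm e^{-s}\chi(L(s+1))\,ds,\qquad U_L(x):=LV_L(x/L).
$$
Then $U_L''<0$ and $V_L(x)\le\min(x,1)$. Also $V_L\to V$ and $U_L(x)\to x$ locally uniformly.

If $d=1$, extend $f_1$ and the drift of the second step to all $e_1\in\R$ by linear interpolation, constant outside a bounded interval, and truncate $e_2$ to $[-1,1]$. The increments are then bounded Lipschitz functions of bounded independent noise. The drift stays in $[0,m]$, so the uniform no-arbitrage condition of \cite{cr} holds too.

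Suppose that, for all large $L$, this market has a time-consistent personal equilibrium for $U_L$. We derive a contradiction.

\smallskip\noindent\textbf{The second self.} Where the increment is $\varepsilon_2$, strict concavity and Jensen's inequality force a zero position in the first asset. Consider a rare state with $i_l=1$ and wealth $Ly_L$, where $y_L\to y$. If the position is $Lq_L$, then $q_L$ maximizes
$$
q'\mapsto\E g_L\big(V_L(y_L+q'\xi)-V_L(y_L+q_L\hat\xi)\big).
$$
Compare with $q'=0$, using \eqref{slopes} and $V_L(x)\le\min(x,1)$. This bounds $\E(q_L\xi)^-$, and hence $q_L$. Every cluster point of $(q_L)$ satisfies the hypothesis of Lemma \ref{cusp}(a). Therefore $q_L\to q(y)$.

\smallskip\noindent\textbf{The first self.} Let $Z_L(h)$ be final utility after the initial position $h$, and let $h_L$ be the equilibrium position. It maximizes $\E\phi_L(Z_L(h))$, where
$$
\phi_L(u):=\E\big[g(u-Z_L(h_L))-g(-Z_L(h_L))\big]
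$$
vanishes at $0$ and has slopes in $[\alpha,\beta]$. In every rare state, the second trade brings no gain with conditional probability at least $\kappa$. So \eqref{slopes} gives
$$
\E\phi_L(Z_L(h))\le\beta\,\E|h\cdot X|+\beta\sum_ls_l-\alpha\kappa R_*(h).
$$
Also $\E\phi_L(Z_L(0))\ge-\beta\,\E|Z_L(0)|$, and the right side is bounded by the previous step. By \eqref{dominate} and homogeneity, $(h_L)$ is bounded. Pass to a subsequence with $h_L\to h'$.

Then $Z_L(h_L)\to h'\cdot X$ in law. The function $r\mapsto g(u-r)-g(-r)$ is continuous and bounded by $\beta|u|$, and the same holds with $g_L$ in place of $g$. Hence
$$
\phi_L(u)\to\E\big[g(u-h'\cdot X)-g(-h'\cdot X)\big],\qquad\phi_L(Lu)/L\to g_\infty(u).
$$
Both limits are locally uniform, as the functions are $\beta$-Lipschitz. Use the first in the ordinary states and the second in the rare ones. For every sequence $\tilde h_L\to h$, we get
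$$
\E\phi_L(Z_L(\tilde h_L))\to I_X(h,h')-I_X(0,h')+R(h).
$$
Applying this to $(h_L)$ and to constant sequences shows that $h'$ maximizes $I_X(\cdot,h')+R$, a contradiction.
\end{proof}

It remains to choose $X$ and $R$. For $|z+1|\le1/4$, the bonus
$$
p_z(y):=\pi_0(2y)+\frac{\pi_0'(2z)}{\pi_0'(-2z)}\,\pi_0(-2y)
$$
is jointly continuous in $(z,y)$ and strictly concave in $y$, with its maximum at $y=z$.

\begin{lemma}\label{jump}
Let $I:\R^2\to\R$ be continuous, and Lipschitz in its first variable uniformly in the second. Let $0<\delta\le1/4$. For $K>0$ and $|z+1|\le\delta$, let $\mathcal S_z$ be the set of $y'$ that maximize $I(\cdot,y')+\pi_1+Kp_z$. For all large $K$:
\begin{enumerate}
\item[(a)] $\mathcal S_z\subset(z-\delta,z+\delta)\setminus\{-1\}$ for every such $z$;
\item[(b)] for some such $z$, the set $\mathcal S_z$ is either empty or has points on both sides of $-1$.
\end{enumerate}
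\end{lemma}

\begin{proof}
By concavity and compactness, there is $c>0$, independent of $z$, with $p_z(y)\le p_z(z)-c|y-z|$ whenever $|y-z|\ge\delta$. Moving from $z$ to $y$ raises $I(\cdot,y')+\pi_1$ by at most $C(1+|y-z|)$. So for large $K$ no such $y$ is a maximizer. Nor is $-1$, by Lemma \ref{cusp}(b), since the other two terms are locally Lipschitz. This proves (a).

Consider the set of $z$ for which $\mathcal S_z$ meets $(-\infty,-1]$, and the set for which it meets $[-1,\infty)$. Both are closed. If no $\mathcal S_z$ is empty, they cover $[-1-\delta,-1+\delta]$, and by (a) each contains an endpoint. By connectedness they intersect.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
\textbf{Smooth $\nu$.} Choose $a>0$ with $\nu''(2a)<0$, and let $X=\pm a$ with equal probabilities. Since $\nu''$ vanishes on $(-\infty,0]$,
$$
\partial_1\partial_2I_X(-1,-1)=-\E[\nu''(\hat X-X)X\hat X]=a^2\nu''(2a)/4<0 .
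$$
Choose $\delta$ so that this mixed derivative is negative on $(-1-2\delta,-1+2\delta)^2$. Apply Lemma \ref{jump} to $I_X$, with $K$ so large that all the bonuses $\pi_1+Kp_z$ satisfy \eqref{dominate}. If $y<y'$ were both in $\mathcal S_z$, adding their optimality inequalities would give
$$
I_X(y,y)+I_X(y',y')-I_X(y,y')-I_X(y',y)\ge0 .
$$
But the left side is the integral of the mixed derivative over $[y,y']^2$, which is negative. So some $\mathcal S_z$ is empty, and Proposition \ref{transfer} applies with $d=1$.

\smallskip\noindent\textbf{General $\nu$.} Apply Lemma \ref{jump} with $I=0$; then no $\mathcal S_z$ is empty. We obtain a bonus $r=\pi_1+Kp_z$ whose compact set of maximizers omits $-1$ and has points on both sides of it. Let $y_0$ and $y_3$ be the smallest and largest maximizers, and let $y_1<-1<y_2$ be the nearest ones to $-1$ on each side.

Lemma \ref{cycle} gives a random vector $X$ in some $\R^d$, with finitely many values, such that
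\begin{equation}\label{cyc}
I_X(b_{i+1},b_i)>I_X(b_i,b_i),\qquad1\le i\le d.
\end{equation}
Here $b_1,\dots,b_d$ is the standard basis and $b_{d+1}:=b_1$. With $\Sigma:=\sum_jh_j$, define the bonus
$$
R(h):=p_{-1}(-\Sigma)+\sum_{j=1}^d\Big[r\big(y_0\Sigma+(y_3-y_0)h_j\big)+r\big(y_1\Sigma+(y_2-y_1)h_j\big)\Big].
$$
Each $b_i$ maximizes every term, so any maximizer of $R$ does too. The three kinds of term force, in turn, $\Sigma=1$, $h_j\in[0,1]$ and $h_j\notin(0,1)$. Thus the maximizers of $R$ are exactly the $b_i$. The linear forms displayed span the dual of $\R^d$, and each enters with both signs through $p_{-1}$ or $p_z$. So $R_*(h)\ge c|h|$ for some $c>0$, and $R(h)\le C-\alpha\kappa c|h|$ by \eqref{pibound}.

Suppose that, for infinitely many $n$, some $h^n$ maximizes $I_X(\cdot,h^n)+nR$. Comparison with $b_1$ gives
$$
n\big(\max R-R(h^n)\big)\le\beta\,\E|X|\,|h^n-b_1| .
$$
So $(h^n)$ is bounded, and a subsequence tends to some $b_i$. Comparison with $b_{i+1}$ gives $I_X(h^n,h^n)\ge I_X(b_{i+1},h^n)$, which contradicts \eqref{cyc} in the limit. Hence Proposition \ref{transfer} applies to $nR$ for large $n$.
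\end{proof}

\section{Auxiliary results}\label{sec4}

\begin{lemma}\label{cycle}
Let $\nu$ be as in Theorem \ref{counter}. There are $d$ and a random vector $X$ in $\R^d$, with finitely many values, satisfying \eqref{cyc}.
\end{lemma}

\begin{proof}
Write $[F,G]:=\iint g(u-u')F(du)G(du')$. We need finitely supported laws, indexed cyclically, with $[F_{i+1},F_i]>[F_i,F_i]$. Any $X$ with these marginals will then do.

Choose $s>0$ with $\nu(2s)<2\nu(s)$. Go around the triangle of mixtures $\delta_0\to\delta_s\to\delta_{2s}\to\delta_0$ in $n$ equal steps per side. Call the resulting laws $G_1,\dots,G_d$, with $d=3n$, and put $\Delta_i:=[G_{i+1},G_i]-[G_i,G_i]$. By bilinearity, the sum of the $\Delta_i$ along a side $\delta_u\to\delta_{u'}$ tends to $(g(u'-u)-g(u-u'))/2$ as $n\to\infty$. So $\sum_i\Delta_i\to\nu(s)-\nu(2s)/2>0$. Fix $n$ for which the average $\bar\Delta$ of the $\Delta_i$ is positive.

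Choose $c_i>0$ with $c_{i+1}-c_i=\Delta_i-\bar\Delta$ cyclically, and put
$$
F_i:=(1-p)G_i+p\,\delta_{-c_i/(\beta p)} .
$$
The function $g$ is Lipschitz and has slope $\beta$ on losses. Hence, as $p\downarrow0$,
$$
[F_{i+1},F_i]-[F_i,F_i]=\Delta_i-(c_{i+1}-c_i)+O(p)=\bar\Delta+O(p),
$$
which is positive for small $p$.
\end{proof}

\begin{lemma}\label{Nbounds}
Under Assumption \ref{gainloss}, $N$ is continuous on $\cP\times\cP$. There are constants $k,C_N\ge0$ and, for each $\delta>0$, a constant $C_\delta\ge0$ such that, for laws in $\cP$ carried by $(-\infty,0]$,
\begin{align}
|N(F,G)|&\le C_N(1+\|F\|+\|G\|),\label{N1}\\
N(F,G)&\le N(F',G)+C_N(1+\|F'\|),\label{N2}\\
N(F,G)&\le k(\|G\|-\|F\|)+\delta(\|F\|+\|G\|)+C_\delta.\label{N3}
\end{align}
\end{lemma}

\begin{proof}
The function $\ell(x):=-\nu(-x)$ is concave and nondecreasing on $[0,\infty)$. Subadditivity on each half-line gives $|\nu(x)-\nu(x')|\le2\ell(|x-x'|)$. By Jensen's inequality,
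$$
|N(F,G)-N(F',G')|\le2\ell\big(\mathcal W(F,F')+\mathcal W(G,G')\big).
$$
This proves continuity. Since $\ell$ grows at most linearly, it also gives \eqref{N1}, using $N(\delta_0,\delta_0)=0$, and \eqref{N2}, using $N(F,G)\le N(\delta_0,G)$.

Let $k:=\lim_{x\to\infty}\ell(x)/x$. Then $kx\le\ell(x)\le(k+\delta)x+C_\delta$ for $x\ge0$. So $\nu(x)\le kx+\delta|x|+C_\delta$ on $\R$, which gives \eqref{N3}.
\end{proof}

We used the following facts about Polish spaces.

\begin{itemize}
\item[(F1)] A Borel subset of a product with $\sigma$-compact sections has a Borel projection, and a Borel selection on that projection. If the sections are compact, they define a Borel map into the space of compact sets. See \cite[Theorems 18.18 and 28.8]{kechris}.
\item[(F2)] Analytic sets are universally measurable, and are stable under projections, finite intersections and Borel preimages. If $A$ is analytic, so is the set of probabilities carried by $A$. An analytic subset of a product has a universally measurable selection on its projection. Universal measurability is preserved by composition and by integration against Borel kernels. See \cite[Sections 7.6--7.7]{bs}.
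\item[(F3)] Conditional laws can be chosen so that $(\rho,y)\mapsto\rho_y$ is Borel \cite[Proposition 7.27]{bs}. There is a Borel map $\Upsilon$ such that $\Upsilon(p,\zeta)$ has law $p$ whenever $\zeta$ is uniform on $[0,1]$ \cite[Lemma 3.22]{kallenberg}.
\end{itemize}

We end with Aumann's form of Lyapunov's theorem \cite{aumann} and the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{ab}.

\begin{theorem}\label{aumann}
Consider a finite atomless Borel measure on a Polish space. Let $\Lambda$ be an integrably bounded correspondence with Borel graph and nonempty compact values in $\R^k$. Every measurable selection of the convex hull of $\Lambda$ has the same integral as some Borel selection of $\Lambda$.
\end{theorem}

\begin{theorem}\label{kakutani}
A correspondence from a nonempty compact convex subset of a normed space into itself, with closed graph and nonempty convex values, has a fixed point.
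\end{theorem}

\begin{thebibliography}{99}

\bibitem{ab} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}, 3rd ed. Springer, 2006.

\bibitem{aumann} R.~J. Aumann. Integrals of set-valued functions. \emph{J. Math. Anal. Appl.} 12:1--12, 1965.

\bibitem{bd} P. Battigalli and M. Dufwenberg. Dynamic psychological games. \emph{J. Econom. Theory} 144:1--35, 2009.

\bibitem{bs} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem{cr} L. Carassus and M. R\'asonyi. On the existence of personal equilibria. arXiv:2512.08348, 2025.

\bibitem{freeman} D.~J. Freeman. Expectations-based reference-dependence and choice under risk. \emph{Econom. J.} 129:2424--2458, 2019.

\bibitem{goldman} S.~M. Goldman. Consistent plans. \emph{Rev. Econom. Stud.} 47:533--537, 1980.

\bibitem{gm1} P. Guasoni and A. Meireles-Rodrigues. Reference dependence and market participation. \emph{Math. Oper. Res.} 45:129--156, 2020.

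\bibitem{gm2} P. Guasoni and A. Meireles-Rodrigues. Reference dependence and endogenous anchors. \emph{Math. Finance}, published online 2023.

\bibitem{harris} C. Harris. Existence and characterization of perfect equilibrium in games of perfect information. \emph{Econometrica} 53:613--628, 1985.

\bibitem{hrr} C. Harris, P. Reny and A. Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica} 63:507--544, 1995.

\bibitem{hesun} W. He and Y. Sun. Dynamic games with (almost) perfect information. \emph{Theor. Econ.} 15:811--859, 2020.

\bibitem{js} J. Jacod and A.~N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. \emph{Finance Stoch.} 2:259--273, 1998.

\bibitem{kt} D. Kahneman and A. Tversky. Prospect theory: an analysis of decision under risk. \emph{Econometrica} 47:263--291, 1979.

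\bibitem{kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.

\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{koszegi} B. K\H{o}szegi. Utility from anticipation and personal equilibrium. \emph{Econom. Theory} 44:415--444, 2010.

\bibitem{kr2006} B. K\H{o}szegi and M. Rabin. A model of reference-dependent preferences. \emph{Quart. J. Econom.} 121:1133--1165, 2006.

\bibitem{kr2007} B. K\H{o}szegi and M. Rabin. Reference-dependent risk attitudes. \emph{Amer. Econom. Rev.} 97:1047--1073, 2007.

\bibitem{kr2009} B. K\H{o}szegi and M. Rabin. Reference-dependent consumption plans. \emph{Amer. Econom. Rev.} 99:909--936, 2009.

\bibitem{markowitz} H. Markowitz. The utility of wealth. \emph{J. Polit. Econ.} 60:151--158, 1952.

\bibitem{mr} Y. Masatlioglu and C. Raymond. A behavioral analysis of stochastic reference dependence. \emph{Amer. Econom. Rev.} 106:2760--2782, 2016.

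\bibitem{pagel} M. Pagel. A news-utility theory for inattention and delegation in portfolio choice. \emph{Econometrica} 86:491--522, 2018.

\bibitem{strotz} R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econom. Stud.} 23:165--180, 1955.

\bibitem{strub} M.~S. Strub and D. Li. Failing to foresee the updating of the reference point leads to time-inconsistent investment. \emph{Oper. Res.} 68:199--213, 2020.

\end{thebibliography}

\end{document}
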